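\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\B}{\mathbb B}
\newcommand{\bO}{\mathbf\Omega}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{About Stability of Uniformly $[q]$-regular Pairs of Sets\\ under Rigid Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform $[q]$-regularity guarantees that two sets keep intersecting after small translations. We show that, for every $q\in(0,1)$, it gives no such guarantee for small rigid motions: a uniformly $[q]$-regular pair consisting of a linear subspace and a $C^1$ manifold in $\R^7$ can become extremal after an arbitrarily small rotation. A motion of size $\varepsilon$ opens a gap of order $\varepsilon^{1/(1-q)}$, which is the largest order possible. For $q=1/2$, the same happens in $\R^{12}$ with the graph of a quadratic mapping. We also find sharp ranges of $q$ for which uniform $[q]$-regularity forces two manifolds in $\R^N$ to keep intersecting under all small continuous deformations. The range is $q>1/(1+\sigma)$ for $C^{1,\sigma}$ manifolds with $0<\sigma\le1$ and $N\ge7$. For analytic manifolds, it is $q>1/3$ if $5\le N\le8$, and $q>1/2$ if $N\ge12$.
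\end{abstract}

\section{Introduction}

Regularity properties of collections of sets express the fact that an intersection is not accidental. The property of \emph{uniform regularity}, or \emph{transversality}, is defined in terms of translations of the sets. Nothing is lost by considering translations only: for closed sets in Banach spaces, the Lyusternik--Graves theorem \cite{DonRoc} shows that the intersection also survives small deformations with a small Lipschitz constant.

Kruger and Thao \cite{KT} introduced the H\"older version of this property, \emph{uniform $[q]$-regularity}, again in terms of translations, and related it to metric $[q]$-regularity of mappings \cite{BorZhu,FraQui}. The theory has since been extended to general nonlinear rates \cite{CuoKru}. There is no shortage of examples, since open polynomial mappings are H\"older metrically regular \cite{LeePha}. However, the dual sufficient condition in \cite[Theorem~2(ii)]{KT} is equivalent to uniform regularity of order one, and so says nothing about the collections that are regular only with $q<1$. It is natural to ask whether translations still control other deformations of such collections.

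The known perturbation theorems do not answer this question. The H\"older versions of the Lyusternik--Graves theorem due to He and Ng \cite{HeNg} and Cuong \cite{Cuo} allow perturbations $f$ with $\|f(x)-f(x')\|^q\le\mu\|x-x'\|$. On a normed space and with $q<1$, these are locally constant. Roubal \cite[Theorem~4.1]{Rou} allows continuous perturbations vanishing to a matching order at the reference point, provided that the localized fibres are acyclic. The function $x^3-\varepsilon x$ shows that a linear perturbation can destroy regularity at nearby points, but in this example solutions continue to exist. The closest negative results are those of Arutyunov and Zhukovskiy \cite{AruZhu16}, who constructed surjective quadratic mappings which lose surjectivity under arbitrarily small perturbations; see also \cite{AruZhu23} for sufficient conditions of stability. Surjectivity, however, is much weaker than metric $[q]$-regularity, which requires a uniform estimate at all nearby points.

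In this paper, we show that the answer is negative for every $q<1$, even for rigid motions, even if one of the sets is a linear subspace, and even if one asks only for a nonempty intersection. We then determine how the answer for manifolds depends on $q$, on smoothness and on dimension. For analytic manifolds in $\R^N$, the only case left open is $9\le N\le11$ with $1/3<q\le1/2$.

Section~\ref{S2} contains the definitions and two simple positive statements. In Section~\ref{S3}, we prove the main result, Theorem~\ref{T1}, which shows that both statements are sharp. Section~\ref{S4} treats analytic manifolds with few common normals, where a second critical order, $1/3$, appears (Theorem~\ref{T2}). The thresholds are collected in Corollary~\ref{C1}. Section~\ref{S5} gives the consequences for mappings.

We write $\B$ for the closed unit ball, $B_r(x):=x+r\B$, and $d(A,A')$ for the infimum of the distances between points of $A$ and points of $A'$. Finite dimensional spaces carry the Euclidean norm $|\cdot|$ and the real inner product $\langle\cdot,\cdot\rangle$. Manifolds are embedded and have no boundary, and ``smooth'' means $C^\infty$. A point $x$ is \emph{regular} for a mapping $F$ if $DF(x)$ is surjective, and \emph{critical} otherwise. A mapping is \emph{quadratic} if its components are quadratic forms. Throughout, $q\in(0,1]$ and $p:=1/q$.

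\section{Uniform $[q]$-regularity and deformations}\label{S2}

In this section, $\bO=\{\Omega_1,\Omega_2\}$ is a pair of sets in a normed space $X$, and $\bar x\in\Omega_1\cap\Omega_2$.

\subsection{Definitions}

\begin{definition}[{\cite[Definition~1(iii)]{KT}}]\label{D1}
$\bO$ is \emph{uniformly $[q]$-regular} at $\bar x$ if, for some $\alpha,\delta>0$,
\[
(\Omega_1-\omega_1-x_1)\cap(\Omega_2-\omega_2-x_2)\cap\rho\B\ne\emptyset
\]
whenever $\rho\in(0,\delta)$, $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $\|x_i\|\le(\alpha\rho)^{1/q}$ $(i=1,2)$.
\end{definition}

The property becomes weaker as $q$ decreases. We compare it with the following two.

\begin{definition}\label{D2}
Let $X=\R^N$.
\begin{enumerate}
\item[(i)] $\bO$ is \emph{persistent} at $\bar x$ if, for every $\rho>0$, there is an $\varepsilon>0$ such that the images of any two continuous mappings $g_i:\Omega_i\cap B_\rho(\bar x)\to\R^N$ with $\sup_x|g_i(x)-x|\le\varepsilon$ $(i=1,2)$ intersect.
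\item[(ii)] $\bO$ is \emph{fragile} at $\bar x$ if there are a number $\rho>0$ and rotations $R$ about $\bar x$, arbitrarily close to the identity, for each of which
\[
\Omega_1\cap(R(\Omega_2)+u)\cap B_\rho(\bar x)=\emptyset
\]
holds along some sequence of vectors $u\to0$. It is \emph{globally fragile} if the ball can be omitted.
\end{enumerate}
\end{definition}

\begin{remark}
The radius in (ii) does not depend on $R$, so a fragile pair is not persistent. The rotated pairs $\{\Omega_1,R(\Omega_2)\}$ are locally \emph{extremal} at $\bar x$ in the sense of the extremal principle \cite{Mor}. In particular, they are not even semiregular of any order in the sense of \cite{KT}.
\end{remark}

\subsection{Consequences of uniform $[q]$-regularity}

\begin{lemma}\label{L1}
If $\bO$ is uniformly $[q]$-regular at $\bar x$, then there are $K,\delta>0$ such that, for any $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $y\in\delta\B$, one can find $\omega_i'\in\Omega_i$ with
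\[
\omega_1'-\omega_2'=\omega_1-\omega_2+y,\qquad\|\omega_i'-\omega_i\|\le K\|y\|^q\quad(i=1,2).
\]
\end{lemma}

\begin{proof}
For small $y\ne0$, apply Definition~\ref{D1} with $x_1=y$, $x_2=0$ and $\rho=\|y\|^q/\alpha$. It gives a $u\in\rho\B$ with $\omega_1':=\omega_1+y+u\in\Omega_1$ and $\omega_2':=\omega_2+u\in\Omega_2$. Take $K=1+1/\alpha$.
\end{proof}

When $q<1$, the usual Lyusternik iteration need not converge, but it still bounds the distance between the deformed sets.

\begin{proposition}\label{P1}
Let $q<1$ and $\bO$ be uniformly $[q]$-regular at $\bar x$. There are $C,\eta>0$ such that
\[
d\bigl((I+h_1)(\Omega_1),(I+h_2)(\Omega_2)\bigr)\le C\varepsilon^{1/(1-q)}
\]
for all $\varepsilon>0$ and all $\varepsilon$-Lipschitz mappings $h_1,h_2:X\to X$ with $\|h_1(\bar x)-h_2(\bar x)\|\le\eta$.
\end{proposition}

\begin{proof}
Given $\omega_i\in\Omega_i$, put $e:=\omega_1+h_1(\omega_1)-\omega_2-h_2(\omega_2)$. Lemma~\ref{L1} with $y=-e$ yields new points whose residual $e'$ satisfies $\|e'\|\le2K\varepsilon\|e\|^q$. This is at most $\|e\|/2$ as long as $\|e\|\ge(4K\varepsilon)^{1/(1-q)}$. Start at $\omega_1=\omega_2=\bar x$ and repeat the step until the last inequality fails. Each point moves in total by at most $K\eta^q/(1-2^{-q})$, so the lemma remains applicable if $\eta$ is small.
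\end{proof}

For manifolds, a sufficiently high order gives persistence, but only because it gives ordinary transversality. We denote the tangent space to $\Omega_i$ at $\bar x$ by $T_i$.

\begin{proposition}\label{P2}
Let $\Omega_1,\Omega_2\subset\R^N$ be $C^{1,\sigma}$ manifolds, $0<\sigma\le1$. If $\bO$ is uniformly $[q]$-regular at $\bar x$ with $q>1/(1+\sigma)$, then $T_1+T_2=\R^N$ and $\bO$ is persistent at $\bar x$.
\end{proposition}

\begin{proof}
Suppose a unit vector $v$ is orthogonal to $T_1+T_2$. Then $|\langle v,\omega-\bar x\rangle|\le C|\omega-\bar x|^{1+\sigma}$ for $\omega\in\Omega_1\cup\Omega_2$ near $\bar x$. Lemma~\ref{L1} with $\omega_i=\bar x$ and $y=tv$ gives $t\le2C(Kt^q)^{1+\sigma}$, which fails for small $t>0$.

Thus $(\omega_1,\omega_2)\mapsto\omega_1-\omega_2$ is a submersion at $(\bar x,\bar x)$. Given $\rho>0$, it has a continuous right inverse $(s_1,s_2)$ on some ball $r\B$, with $s_i(y)\in\Omega_i\cap B_\rho(\bar x)$. If $\varepsilon\le r/2$ in Definition~\ref{D2}(i), then $y\mapsto y-g_1(s_1(y))+g_2(s_2(y))$ maps $r\B$ into itself. Any of its Brouwer fixed points gives a common point of the two images.
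\end{proof}

\section{Fragile pairs}\label{S3}

All pairs in this section have the form
\[
\bO_F:=\{\Omega_1,\Omega_2\}=\{\gph F,\ \R^n\times\{0\}\},\qquad F:\R^n\to\R^k,\quad F(0)=0.
\]

\begin{theorem}\label{T1}
In each of the following cases, there is a mapping $F:\R^n\to\R^k$ such that $\bO_F$ is both uniformly $[q]$-regular and fragile at the origin:
\begin{enumerate}
\item[(i)] $q=1/2$, $(n,k)=(7,5)$, and $F$ is quadratic;
\item[(ii)] $q\in(0,1)$ is arbitrary, $(n,k)=(4,3)$, and $F$ is locally $C^{1,\sigma}$ with $\sigma=\min\{1,p-1\}$;
\item[(iii)] $q=1/3$, $(n,k)=(3,2)$, and $F$ is a polynomial mapping of degree three.
\end{enumerate}
In cases (i) and (ii), the pair is globally fragile. Moreover, in these cases there are a vector $u$, a number $c>0$ and rotations $R_\varepsilon$ about the origin with $\|R_\varepsilon-I\|\le\varepsilon$ such that
\begin{equation}\label{gap}
d\bigl(\Omega_1,\ R_\varepsilon(\Omega_2)+\varepsilon^{1/(1-q)}u\bigr)\ge c\,\varepsilon^{1/(1-q)},\quad\forall\varepsilon\in(0,1].
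\end{equation}
\end{theorem}

By \eqref{gap}, the exponent in Proposition~\ref{P1} is optimal for every $q<1$. The proof consists of four lemmas and three constructions.

\subsection{Auxiliary statements}

We say that a continuous mapping $F$ is \emph{$p$-open near $x_0$} if, for some $c,\delta>0$,
\begin{equation}\label{open}
F(B_r(x))\supset F(x)+cr^p\B
\end{equation}
for all $x\in B_\delta(x_0)$ and $r\in(0,\delta]$; cf.\ \cite{BorZhu}. This property is preserved by increasing $p$, by $C^1$ changes of coordinates in both spaces, and by taking the product with an identity mapping. A $C^1$ mapping is $1$-open near every regular point. The first lemma is a version of a result in \cite[Section~4]{KT}.

\begin{lemma}\label{L2}
If $F$ is $p$-open near $0$, then $\bO_F$ is uniformly $[q]$-regular at the origin.
\end{lemma}

\begin{proof}
Let $\omega_1=(x,F(x))$ be near the origin, $x_i=(u_i,v_i)$, and $\eta:=\max_i|x_i|$ be small. By \eqref{open}, there is an $x'$ with $F(x')=F(x)+v_1-v_2$ and $|x'-x|\le(2\eta/c)^q$. The point $(x'-x-u_1,-v_2)$ belongs to both sets $\Omega_i-\omega_i-x_i$, and its norm is at most $((2/c)^q+2)\eta^q$.
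\end{proof}

\begin{lemma}\label{L3}
Let $F:\R^n\to\R^k$ be continuous, with components positively homogeneous of degrees $d_1,\ldots,d_k\in(0,p]$. Let $F$ be $p$-open near every unit vector of a subspace $E\subset\R^n$.
\begin{enumerate}
\item[(i)] If $0\in\Int F(\B)$, then \eqref{open} holds, with some $c>0$, for all $x\in E\cap\B$ and $r\in(0,1]$.
\item[(ii)] If $E=\R^n$, $k\ge2$ and $F^{-1}(0)=\{0\}$, then $F$ is $p$-open near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\Lambda_t:=\operatorname{diag}(t^{d_1},\ldots,t^{d_k})$. Then $F(tx)=\Lambda_tF(x)$, and $\Lambda_t\B\supset t^p\B$ for $t\le1$. By compactness, there are $c_0>0$ and $r_0\in(0,1]$ such that \eqref{open} holds with $c=c_0$ for all unit vectors $x\in E$ and $r\le r_0$. Choose $c_1>0$ with $2c_1\B\subset F(\B)$, and $M\ge2$ with $|F|\le c_1$ on $(2/M)\B$.

Let $x\in E$, $t:=|x|\le1$ and $0<r\le1$. If $r\le Mt$, put $s:=r_0r/(Mt)\le r_0$. Then
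\[
F(B_r(x))\supset\Lambda_tF(B_s(x/t))\supset F(x)+c_0(r_0r/M)^p\B.
\]
If $r>Mt$, then $B_r(x)\supset(r/2)\B$, and
\[
F(B_r(x))\supset\Lambda_{r/2}(2c_1\B)\supset\Lambda_{r/2}\bigl(F(2x/r)+c_1\B\bigr)\supset F(x)+c_1(r/2)^p\B.
\]

(ii) The mapping $F$ is proper, and it is open on $\R^n\setminus\{0\}$. Hence $F(\R^n\setminus\{0\})$ is open and closed in the connected set $\R^k\setminus\{0\}$, and $F$ is surjective. Since $|F|$ is bounded away from zero outside $\B$, we have $0\in\Int F(\B)$, and (i) applies.
\end{proof}

Suppose $F$ is smooth and $DF(x)$ has rank $k-1$. Let $\lambda\ne0$ be orthogonal to its range. The quadratic form $\langle\lambda,D^2F(x)(h,h)\rangle$ on $\ker DF(x)$ is, up to a nonzero factor, independent of coordinates. We call $x$ a \emph{saddle} if this form takes both signs, and a \emph{definite fold} if it is definite. In suitable coordinates, $F(u,v)=(u,g(u,v))$ with a scalar function $g$, and the form is the Hessian $g_{vv}$. Part (i) of the next lemma is an elementary case of the second order open mapping theorems; cf.\ \cite[Chapter~20]{AgrSac}, \cite{FraQui}.

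\begin{lemma}\label{L4}
\begin{enumerate}
\item[(i)] A smooth mapping is $2$-open near each of its saddles.
\item[(ii)] If all critical points of $F$ in a compact set are saddles, then the same holds for every smooth mapping sufficiently $C^2$-close to $F$ near this set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are unit vectors $e_\pm$ and a $c>0$ with $\pm g_{vv}(e_\pm,e_\pm)\ge2c$ near the saddle. Hence $g(u,v+re_+)+g(u,v-re_+)\ge2g(u,v)+2cr^2$ for small $r$, and the opposite estimate holds along $e_-$. It follows that $g(u,B_r(v))$ contains the interval of radius $cr^2$ about $g(u,v)$. Since $g$ is locally Lipschitz in $u$, this gives \eqref{open} with $p=2$.

(ii) Let $x_j\to x$ be critical points of mappings $F_j\to F$, lying in the compact set. Then $x$ is critical for $F$, so it is a saddle. For large $j$, the rank of $DF_j(x_j)$ is $k-1$, and the kernels and ranges converge to those of $DF(x)$. The associated forms therefore take both signs.
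\end{proof}

Let $L:\R^n\to\R^k$ be a linear mapping which is isometric on $(\ker L)^\perp$, and let $e_1,\ldots,e_l$ be an orthonormal basis of this subspace. Denote by $R_\varepsilon$ the rotation through the angle $\arctan\varepsilon$ in each of the mutually orthogonal planes spanned by $(e_j,0)$ and $(0,Le_j)$. Then $\|R_\varepsilon-I\|\le\varepsilon$ and $R_\varepsilon(\Omega_2)=\gph(\varepsilon L)$, so that
\begin{equation}\label{rot}
(x,F(x))\in R_\varepsilon(\Omega_2)+(0,y)\iff F(x)-\varepsilon Lx=y.
\end{equation}

\begin{lemma}\label{L5}
Let $F$ be continuous and positively homogeneous of degree $p>1$, with $F^{-1}(0)=\{0\}$, and let $L$ be as above. Suppose that, for some $y\in\R^k$, the range $Y$ of $F-L$ contains none of the points $sy$, $0<s\le1$. Then $\bO_F$ is globally fragile at the origin, and \eqref{gap} holds with $u=(0,y)$.
\end{lemma}

\begin{proof}
As $p>1$, the mapping $F-L$ is proper, and $Y$ is closed. With $t:=\varepsilon^{1/(p-1)}$, we have $(F-\varepsilon L)(tx)=t^p(F-L)(x)$. Hence
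\begin{equation}\label{range}
(F-\varepsilon L)(\R^n)=\varepsilon^{1/(1-q)}Y.
\end{equation}
For $\varepsilon\le1$, the mapping $(x,v)\mapsto v-\varepsilon Lx$ is $\sqrt2$-Lipschitz. It sends $\Omega_1$ onto the set \eqref{range} and vanishes on $R_\varepsilon(\Omega_2)$. Thus, for $0<s\le1$,
\[
\sqrt2\,d\bigl(\Omega_1,R_\varepsilon(\Omega_2)+s\varepsilon^{1/(1-q)}u\bigr)\ge\varepsilon^{1/(1-q)}d(sy,Y)>0.\qedhere
\]
\end{proof}

\subsection{A quadratic mapping}

Let $\HH$ be the algebra of quaternions and $\im\HH\cong\R^3$ its imaginary part. We identify $\HH$ isometrically with $\C^2$ and, for $b=(z,w)$, put $P(b):=(0,z^2)$. Define $Q_\tau:\im\HH\times\HH\to\R\times\HH$ and $L$ by
\begin{equation}\label{Q}
Q_\tau(a,b):=\bigl(\tau|a|^2-|b|^2,\ ab+P(b)\bigr),\qquad L(a,b):=(0,b).
\end{equation}
Without the term $P$, this is a rescaled quaternionic Hopf mapping restricted to a hyperplane. That mapping is surjective, but is not open at the points $(0,b)$ with $b\ne0$. The term $P$ removes this defect.

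\begin{proposition}\label{P3}
For all sufficiently small $\tau>0$, the mapping $Q_\tau$ vanishes only at $0$ and is $2$-open near $0$. The range of $Q_\tau-L$ does not meet $(-1,0)\times\{0\}$.
\end{proposition}

\begin{proof}
Let $0<\tau<1$. We use the estimates $|P(b)|\le|b|^2$ and $\|DP(b)\|\le2|b|$.

\emph{Step 1: values.} If $ab+P(b)=0$ and $b\ne0$, then $|a|\le|b|$ and $\tau|a|^2-|b|^2<0$. Hence $Q_\tau^{-1}(0)=\{0\}$. Suppose $(Q_\tau-L)(a,b)=(y,0)$. If $b=0$, then $y\ge0$. Otherwise $(a-1)b=-P(b)$ gives $|a|^2+1\le|b|^2$, and $y\le-1$.

\emph{Step 2: critical points of $Q_\tau$ with $|b|=1$ satisfy $|a|\le2$.} Let $(\mu,\lambda)\ne0$ be orthogonal to the range of $DQ_\tau(a,b)$. Differentiation in $a$ gives $2\mu\tau a+\im(\lambda\bar b)=0$, that is, $\lambda=(\nu-2\mu\tau a)b$ with $\nu\in\R$. Differentiation in $b$, together with $\bar a=-a$ and $a^2=-|a|^2$, gives
\[
DP(b)^T\lambda=2\mu b+a\lambda=\bigl(\nu a+2\mu(1+\tau|a|^2)\bigr)b.
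\]
Taking norms, we get
\[
\nu^2|a|^2+4\mu^2(1+\tau|a|^2)^2\le4\nu^2+16\mu^2\tau^2|a|^2.
\]
Note that $(1+\tau|a|^2)^2>4\tau^2|a|^2$. Hence $\nu=0$ would force $(\mu,\lambda)=0$. Thus $\nu\ne0$ and $|a|\le2$.

\emph{Step 3: critical points of $Q_0$ with $|b|=1$ are saddles.} Put $\phi(b):=\langle P(b),b\rangle=\re(z^2\bar w)$. For $b\ne0$, the mapping $a\mapsto ab$ is an isomorphism of $\im\HH$ onto $b^\perp$. Therefore
\[
(a,b)\mapsto(t,v,\theta):=(|b|^2,\ ab+P(b),\ b/|b|)
\]
is a diffeomorphism of $\{b\ne0\}$ onto the hypersurface $\langle v,\theta\rangle=t\phi(\theta)$ in $(0,\infty)\times\HH\times S^3$. Fix a unit vector $b_0=(z,w)$, and write $\theta=(b_0+\xi)/|b_0+\xi|$ and $v=v'+sb_0$ with $\xi,v'\in b_0^\perp$. Then $(t,v',\xi)$ are local coordinates, in which
\[
Q_0=(-t,v',s),\qquad s=t\,\frac{\phi(b_0+\xi)}{1+|\xi|^2}-\langle v',\xi\rangle.
\]
At $t=1$, the second order term of $s$ in $\xi=(\xi_1,\xi_2)$ is
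\[
A(\xi)=\phi_2(\xi)-\phi(b_0)|\xi|^2,\qquad\phi_2(\xi):=\re\bigl(\xi_1(\bar w\xi_1+2z\bar\xi_2)\bigr).
\]
We must show that $A$ takes both signs on $b_0^\perp$.

Let $\phi(b_0)\ne0$, so that $z\ne0$. For real $\alpha$ and $\beta$, the vector $\xi=(i\alpha z,i\beta w)$ lies in $b_0^\perp$, and
\[
A(\xi)=-\phi(b_0)\bigl((1+|z|^2)\alpha^2-2\alpha\beta+(1-|z|^2)\beta^2\bigr).
\]
The form in parentheses has determinant $-|z|^4<0$, so it takes both signs.

Let $\phi(b_0)=0$. Then $A=\phi_2$. This form has trace zero on $\R^4$, and $\phi_2(b_0)=3\phi(b_0)=0$, so its trace on $b_0^\perp$ is zero too. It remains to check that it does not vanish identically on $b_0^\perp$. If $z=0$, it equals $\re(\bar w\xi_1^2)$ on $\C\times\{0\}\subset b_0^\perp$. If $z\ne0$, it is nondegenerate on $\R^4$ and cannot vanish on a hyperplane.

\emph{Step 4: conclusion.} Apply Lemma~\ref{L4}(ii) to $Q_0$ on the set $\{|a|\le2,\ |b|=1\}$. By Steps 2 and 3 and homogeneity, if $\tau$ is small, then all critical points of $Q_\tau$ with $b\ne0$ are saddles. A point $(a,0)$ with $a\ne0$ is regular, since the derivative there is $(a',b')\mapsto(2\tau\langle a,a'\rangle,ab')$. By Lemma~\ref{L4}(i), $Q_\tau$ is $2$-open near every unit vector. Lemma~\ref{L3}(ii) completes the proof.
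\end{proof}

\begin{remark}
Step 3 says that the function $\phi(b)/|b|^2$, homogeneous of degree one, has an indefinite Hessian at every $b\ne0$. Functions on $\R^4$ with this property are known in the theory of elliptic equations; cf.\ \cite{HNY}. The Hopf mapping turns such a function, provided it is a cubic form divided by $|b|^2$, into an open quadratic mapping.
\end{remark}

\subsection{Mappings of arbitrary order}

The topological fact behind the next construction is that a mapping $S^3\to S^2$ can be null-homotopic without having definite folds \cite{Sae}. The zero of the corresponding cone can then be removed by a continuous perturbation; cf.\ \cite{CofLeb}. We need in addition a prescribed order of openness, the best possible smoothness, and a perturbation which is linear.

\begin{proposition}\label{P4}
Let $p>1$, $\sigma:=\min\{1,p-1\}$ and $L(z,w):=(0,z)$. There is a locally $C^{1,\sigma}$ mapping $F:\C^2\to\R\times\C$ which is positively homogeneous of degree $p$, vanishes only at $0$ and is $p$-open near $0$, and such that the range of $F-L$ does not meet $(0,y_0)\times\{0\}$ for some $y_0>0$.
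\end{proposition}

\begin{proof}
For $x=(z,w)\ne0$, put $\zeta:=w/z\in\C\cup\{\infty\}$ and
\[
G(x):=z(z+w)(\bar z-\bar w),\qquad\kappa(\zeta):=\frac{|G(x)|}{|x|^3}=\frac{|1-\zeta^2|}{(1+|\zeta|^2)^{3/2}},\qquad\varphi_0(\zeta):=\frac{2-|\zeta|^2}{1+|\zeta|^2}.
\]
The function $\varphi_0$ is smooth on the Riemann sphere, and $\varphi_0(\infty)=-1$.

\emph{Step 1.} On $U:=\C\setminus\{\pm1\}$, consider
\[
\psi_0(\zeta):=\frac{\varphi_0(\zeta)}{\kappa(\zeta)}=\frac{(2-|\zeta|^2)\sqrt{1+|\zeta|^2}}{|1-\zeta^2|}=2+2\re\zeta^2+O(|\zeta|^4).
\]
This function has a nondegenerate saddle at $0$ and no other critical points. Indeed, write $\zeta^2=se^{i\theta}$ with $s>0$. If $s=2$, the derivative in $s$ is nonzero. If $s\ne2$, the derivative in $\theta$ vanishes only for $\theta=0$ and $\theta=\pi$, where the derivatives in $s$ are, respectively,
\[
\pm\frac{s^2-s+4}{2(1-s)^2\sqrt{1+s}}\ne0\qquad\text{and}\qquad-\frac{s+4}{2(1+s)^{3/2}}\ne0.
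\]

\emph{Step 2.} By the Morse lemma, a small neighbourhood of $\zeta=0$ has a smooth coordinate $re^{i\theta}$, $r<r_0\le1$, in which $\psi_0=2+r^2\cos2\theta$. Choose a smooth function $\chi$ on $(0,r_0)$ with $\chi'>0$, equal to $r^p$ near $0$ and to $r^2$ near $r_0$. Put $\psi:=2+\chi(r)\cos2\theta$ on this neighbourhood, and $\psi:=\psi_0$ on the rest of $U$.

The function $\psi$ is smooth and has no critical points on $U\setminus\{0\}$. Near $0$, it is $C^{1,\sigma}$, and it is $p$-open by Lemma~\ref{L3}(i) applied to $r^p\cos2\theta$. Thus $\psi$ is $p$-open near every point of $U$. The function $\varphi:=\kappa\psi$ coincides with $\varphi_0$ outside the neighbourhood and so extends to the Riemann sphere. We have $\varphi(\infty)=-1$ and $y_0:=\min_{|\zeta|\le1}\varphi(\zeta)>0$. Define
\[
F(x):=\bigl(|x|^p\varphi(\zeta),\ |x|^{p-3}G(x)\bigr),\qquad F(0):=0.
\]
Away from $0$, this mapping is locally $C^{1,\sigma}$. Its derivative is homogeneous of degree $p-1\ge\sigma$, so $F$ is $C^{1,\sigma}$ near $0$ as well. For $x\ne0$, $G(x)$ vanishes only if $\zeta\in\{\pm1,\infty\}$, and then $\varphi(\zeta)\ne0$. Hence $F^{-1}(0)=\{0\}$.

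\emph{Step 3.} If $\zeta\in\{\pm1,\infty\}$, exactly one of the three factors of $G$ vanishes at $x$, so the second component of $F$ has a surjective derivative there. Besides, $DF(x)x=(p|x|^p\varphi(\zeta),0)\ne0$. Thus $x$ is a regular point. If $\zeta\in U$, the second component of $F$ is
\[
v=z|z|^{p-1}(1+\zeta)(1-\bar\zeta)(1+|\zeta|^2)^{(p-3)/2}\ne0.
\]
Hence $(\zeta,v)$ are smooth local coordinates, and $F=(|v|\psi(\zeta),v)$. The change $(y,v)\mapsto(y/|v|,v)$ in the target turns $F$ into the product of $\psi$ and the identity. So $F$ is $p$-open near every $x\ne0$ and, by Lemma~\ref{L3}(ii), near $0$.

\emph{Step 4.} Suppose $(F-L)(x)=(y,0)$. If $z=0$, then $y=-|w|^p\le0$. Otherwise $|x|^{p-3}(z+w)(\bar z-\bar w)=1$. The real part of this equation is $|x|^{p-3}(|z|^2-|w|^2)=1$. Hence $|\zeta|<1$ and $|x|\ge1$, and consequently $y\ge y_0$.
\end{proof}

\subsection{A cubic mapping}

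\begin{proposition}\label{P5}
The mapping $F(x_1,x_2,t):=(f,\ x_1^3+tf)$, where $f:=x_1^2-x_2^2$, is $3$-open near $0$, and $\bO_F$ is fragile at the origin.
\end{proposition}

\begin{proof}
On the plane $E:=\{t=0\}$, the rows of $DF$ are $(2x_1,-2x_2,0)$ and $(3x_1^2,0,f)$. They are independent at every nonzero point of $E$: this is clear if $f\ne0$, and otherwise $x_1x_2\ne0$.

The equation $F=(u,v)$ has a small solution for every small $(u,v)$. If $u\le|v|^{2/3}$, take $x_1=v^{1/3}$, $x_2=(x_1^2-u)^{1/2}$ and $t=0$. Otherwise take $x_1=\sqrt u$, $x_2=0$ and $t=(v-x_1^3)/u$, so that $|t|\le2\sqrt u$. By Lemma~\ref{L3}(i), \eqref{open} holds with $p=3$ at the points of $E\cap\B$. It extends, with a smaller constant, to all of $\B$, because translating $t$ by $s$ amounts to composing $F$ with the shear $(u,v)\mapsto(u,v+su)$.

Put $L(x_1,x_2,t):=(0,-x_1)$ and let $0<y<\varepsilon^2$. If $F-\varepsilon L$ takes the value $(y,0)$ at $(x_1,x_2,t)$, then $x_1^2\ge y$ and
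\[
|t|=|x_1|(x_1^2+\varepsilon)/y\ge\varepsilon/\sqrt y>1.
\]
By \eqref{rot}, the pair is fragile with $\rho=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take the mappings from Propositions~\ref{P3}, \ref{P4} and \ref{P5}, respectively. Uniform $[q]$-regularity follows from Lemma~\ref{L2}. The remaining assertions follow from Lemma~\ref{L5} in cases (i) and (ii), and from Proposition~\ref{P5} in case (iii).
\end{proof}

\section{Persistence of pairs of analytic manifolds}\label{S4}

This section shows that neither the order nor the dimension in Theorem~\ref{T1}(iii) can be improved, and that the mapping in Theorem~\ref{T1}(ii) cannot be analytic when $q>1/3$.

\begin{theorem}\label{T2}
Let $\Omega_1,\Omega_2\subset\R^N$ be analytic manifolds, and let $\bO$ be uniformly $[q]$-regular at $\bar x$. Put $n:=\dim(T_1\cap T_2)$ and $k:=\dim(T_1^\perp\cap T_2^\perp)$. Then $k\le n\le N-k$, and $\bO$ is persistent at $\bar x$ in each of the following cases:
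\begin{enumerate}
\item[(i)] $k\le1$ or $n=k$;
\item[(ii)] $k\le3$ and $q>1/3$.
\end{enumerate}
\end{theorem}

Case (i) follows quickly from known facts about open mappings. The substance of the theorem is case (ii).

A mapping between spheres is \emph{stably nontrivial} if neither it nor any of its iterated suspensions is null-homotopic. Mappings of nonzero degree have this property, and so do the generators of $\pi_3(S^2)$ \cite[Section~4.J]{Hat}. Let $F$ be continuous with values in $\R^k$. We call a zero $x_0$ of $F$ \emph{essential} if, for every neighbourhood $V$ of $x_0$, there are a closed Euclidean ball $D$ and a continuous $\gamma:D\to V$ such that $F\circ\gamma$ has no zeros on $\partial D$ and $F\circ\gamma/|F\circ\gamma|:\partial D\to S^{k-1}$ is stably nontrivial. In this case, every continuous mapping sufficiently close to $F$ uniformly on $V$ has a zero in $\gamma(D)$. Regular zeros are essential, and so are limits of essential zeros.

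Suppose $F$ is analytic near a zero $x_0$. After an analytic change of coordinates in the source and a linear one in the target,
\[
x_0=0,\qquad F(u,x)=(u,G(u,x)),\qquad DG(0,0)=0.
\]
We call $F_0:=G(0,\cdot)$ the \emph{reduction} of $F$ at $x_0$. Its source and target have the dimensions of the kernel and the cokernel of $DF(x_0)$.

\begin{lemma}\label{L6}
If $F$ is $p$-open near $x_0$, then $F_0$ is $p$-open near $0$. If $0$ is an essential zero of $F_0$, then $x_0$ is an essential zero of $F$.
\end{lemma}

\begin{proof}
The first assertion holds because all preimages of $(0,y)$ have $u=0$. For the second one, take $\gamma$ for $F_0$ and a small ball $D'$ about $0$ in the $u$-space. The homotopy $(u,G(su,\gamma(\xi)))$, $0\le s\le1$, has no zeros on the boundary of $D'\times D$. It joins $F\circ(I\times\gamma)$ to $I\times(F_0\circ\gamma)$. The boundary class of the latter mapping is an iterated suspension of that of $F_0\circ\gamma$.
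\end{proof}

In the next two propositions, $F$ is an analytic mapping from a neighbourhood of $0\in\R^n$ into $\R^k$, $F(0)=0$, and $F$ is $p$-open near $0$.

\begin{proposition}\label{P6}
If $k=1$ or $n=k$, then $0$ is an essential zero of $F$.
\end{proposition}

\begin{proof}
If $k=1$, take for $\gamma$ a short segment at whose ends $F$ has opposite signs.

Let $n=k$. An open $C^1$ mapping from a connected open subset of $\R^n$ into $\R^n$ which is definable in an o-minimal structure has finite fibres, and its Jacobian does not change sign \cite{DenLoe}; see also \cite{Hir}. This applies to the restriction of $F$ to a small ball. Hence $0$ is an isolated zero. By openness and Sard's theorem, $F$ attains regular values near $0$ at points near $0$. All preimages of such a value count with the same sign, so the local degree is nonzero.
\end{proof}

\begin{proposition}\label{P7}
If $k\le3$ and $p<3$, then $0$ is an essential zero of $F$.
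\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=1$ being covered by Proposition~\ref{P6}. By Lemma~\ref{L6} and the induction hypothesis, every zero $x$ of $F$ near $0$ with $DF(x)\ne0$ is essential. So we may assume that $DF(0)=0$, and also that $2<p<3$. Write $F=Q+O(|x|^3)$ with $Q$ quadratic.

Fix $x\in\R^n$, $r>0$ and a unit vector $y\in\R^k$. For small $t>0$, \eqref{open} gives an $h\in r\B$ with $F(tx+th)=F(tx)+c(tr)^py$. Therefore
\[
Q(x+h)-Q(x)=cr^pt^{p-2}y+O(t).
\]
Since $0<p-2<1$, we conclude that
\begin{equation}\label{T}
\text{the tangent cone to $Q(B_r(x))$ at $Q(x)$ is $\R^k$, for all $x$ and all $r>0$.}
\end{equation}
In particular, the cone $Q(\R^n)$ is dense in $\R^k$.

Suppose $Q(v)=0$ and $DQ(v)\ne0$ for some $v$. Then $F(tv)=O(t^3)$, and \eqref{open} gives zeros $x_t$ of $F$ with $|x_t-tv|=O(t^{3/p})=o(t)$. As $DF(x_t)=tDQ(v)+o(t)\ne0$, these zeros are essential, and so is their limit $0$.

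We may thus assume that all zeros of $Q$ lie in the subspace $W:=\{v\mid DQ(v)=0\}$. The mapping $Q$ is invariant under translations by $W$. From now on, we restrict it to $W^\perp\cong\R^d$. The restriction satisfies \eqref{T} and vanishes only at $0$. Its range is closed, so it is surjective, and $d\ge k$. It has no definite folds: by the Morse lemma with parameters, the image of a small neighbourhood of a definite fold lies on one side of a smooth hypersurface through the critical value, contrary to \eqref{T}.

Since $t^{-2}F(tx)\to Q(x)$ uniformly on $\B$, it suffices to find a subspace of $\R^d$ on whose unit sphere $Q/|Q|$ is stably nontrivial.

\emph{Case $k=2$.} Choose $x$ and $x'$ with $Q(x)=-Q(x')=e\ne0$. These vectors are independent, and
\[
Q(x\cos\theta+x'\sin\theta)=e\cos2\theta+e'\sin2\theta
\]
for some $e'\in\R^2$. This expression never vanishes, so $e$ and $e'$ are independent, and the degree on the plane spanned by $x$ and $x'$ is $\pm2$.

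\emph{Case $k=3$.} We first show that $Q$ has no critical points $v\ne0$. Suppose there is one. Choose linear coordinates in $\R^3$ such that $Q(v)=(1,0,0)$ and $DQ_3(v)=0$. For $x\in H:=\ker DQ_1(v)$, we have
\[
Q(tv+x)=\bigl(t^2+f_1(x),\ t\ell(x)+f_2(x),\ f_3(x)\bigr)
\]
with a linear form $\ell$ and quadratic forms $f_j$.

Let $Z$ be the subset of the projective space of $\R^d$ on which $Q_2=Q_3=0$ and $Q_1<0$. It is nonempty because $Q$ is surjective, and compact because $Q^{-1}(0)=\{0\}$. At its points, $x\ne0$ and $f_1(x)<0$. Moreover, $\ell(x)\ne0$ there. Otherwise $f_2(x)=f_3(x)=0$, and $Q$ would vanish at $\sqrt{-f_1(x)}\,v+x$.

The projection $[tv+x]\mapsto[x]$ maps $Z$ onto a compact subset of the quadric $\Gamma:=\{f_3=0\}$ in the projective space of $H$. This subset is also open in $\Gamma$, since $t=-f_2(x)/\ell(x)$ depends continuously on $x$ where $\ell(x)\ne0$. It does not meet $\{\ell=0\}$. On the other hand, $v$ is not a definite fold, so $f_3$ is not definite on $\ker\ell=\ker DQ(v)\ne\{0\}$, and $\Gamma$ does meet $\{\ell=0\}$. Hence $\Gamma$ is disconnected.

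A degenerate real projective quadric is connected, being a union of lines through its vertex. A nondegenerate nonempty one is homeomorphic to $(S^i\times S^j)/\{\pm1\}$, which is connected unless $i=j=0$. So $\dim H=2$, and $H$ has coordinates in which $\ell=x_1$ and $f_3=x_1x_2$. Subtracting a multiple of $Q_3$ from $Q_2$, we obtain
\[
Q_2=tx_1+\alpha x_1^2+\beta x_2^2,\qquad Q_3=x_1x_2.
\]
If $\beta=0$, then $|Q_3|\le|Q_2|$ near $v$, which contradicts \eqref{T}. If $\beta\ne0$, use $(u_1,u_2,s):=(Q_1,Q_2,x_2)$ as coordinates near $v$, and write $Q_3=g(u_1,u_2,s)$. At $v$, we have $g_s=g_{ss}=0$, $g_{su_2}=1$ and $g_{sss}=-6\beta$. With $u_1=1$, the equation $g_s=0$ has a solution $u_2=O(s^2)$, along which $g_{ss}=-6\beta s+O(s^2)$. For small $s\ne0$, these points are definite folds. This is again a contradiction.

Thus $Q/|Q|:S^{d-1}\to S^2$ is a submersion, and all forms $\langle\lambda,Q\rangle$ with $\lambda\ne0$ are nondegenerate. Their signature does not depend on $\lambda$. Comparing $\lambda$ with $-\lambda$, we see that it is $(d/2,d/2)$, so $d$ is even and $d\ge4$. The manifold
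\[
\{Q_3=0\}\cap S^{d-1}\cong S^{d/2-1}\times S^{d/2-1}
\]
is mapped submersively to the equator of $S^2$. If $d\ge6$, this manifold is simply connected, and the submersion lifts to a real function without critical points on a compact manifold, which is impossible. Hence $d=4$.

By Ehresmann's theorem, $Q/|Q|:S^3\to S^2$ is a fibre bundle with one-dimensional fibres. By the exact homotopy sequence, it induces an isomorphism $\pi_3(S^3)\to\pi_3(S^2)$. It is therefore a generator of $\pi_3(S^2)$, and so is stably nontrivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Consider $\Delta(\omega_1,\omega_2):=\omega_1-\omega_2$ in analytic charts of $\Omega_1\times\Omega_2$. By Lemma~\ref{L1}, it is $p$-open near $(\bar x,\bar x)$. By Lemma~\ref{L6}, its reduction at this point is a $p$-open mapping from $\R^n$ to $\R^k$, so $n\ge k$ by Sard's theorem. Also $n\le\dim(T_1+T_2)=N-k$.

If $k=0$, then $(\bar x,\bar x)$ is a regular zero of $\Delta$. In the other cases of the theorem, it is an essential zero by Propositions~\ref{P6} and \ref{P7} and Lemma~\ref{L6}. For $g_1$ and $g_2$ as in Definition~\ref{D2}(i), the mapping $g_1(\omega_1)-g_2(\omega_2)$ differs from $\Delta$ by at most $2\varepsilon$. It therefore has a zero when $\varepsilon$ is small.
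\end{proof}

\begin{corollary}\label{C1}
Consider the assertion that every uniformly $[q]$-regular pair of manifolds of a given class in $\R^N$ is persistent at the same point.
\begin{enumerate}
\item[(i)] For $C^{1,\sigma}$ manifolds, $0<\sigma\le1$, and $N\ge7$, it holds if and only if $q>1/(1+\sigma)$.
\item[(ii)] For analytic manifolds and $N\le4$, it holds for all $q$.
\item[(iii)] For analytic manifolds and $5\le N\le8$, it holds if and only if $q>1/3$.
\item[(iv)] For analytic manifolds and $N\ge12$, it holds if and only if $q>1/2$.
\end{enumerate}
Whenever it fails in these cases, there is a fragile counterexample in which one of the manifolds is a linear subspace.
\end{corollary}

\begin{proof}
Sufficiency in (i) and (iv) is Proposition~\ref{P2}. The inequalities $k\le n\le N-k$ give $k\le1$ or $n=k=2$ when $N\le4$, and $k\le3$ or $n=k=4$ when $N\le8$. Thus Theorem~\ref{T2} proves (ii) and sufficiency in (iii).

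Theorem~\ref{T1} provides the counterexamples at the critical orders in dimensions $7$, $5$ and $12$. They remain counterexamples for smaller $q$. To increase $N$, multiply both sets by a Euclidean space.
\end{proof}

\begin{remark}
For analytic manifolds and $9\le N\le11$, the assertion holds if $q>1/2$ and fails if $q\le1/3$. We have not determined what happens between these values.
\end{remark}

\section{Linear perturbations of $[q]$-regular mappings}\label{S5}

In the language of mappings, the constructions above show that no Lyusternik--Graves theorem of order $q<1$ can cover small linear perturbations. This remains so if the hypothesis is made global and the conclusion is weakened to mere solvability.

\begin{corollary}\label{C2}
For every $q\in(0,1)$, there are a $C^1$ mapping $F:\R^4\to\R^3$ with $F(0)=0$, a linear mapping $L$ with $\|L\|=1$, and numbers $\gamma,c>0$ such that
\begin{equation}\label{mr}
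\gamma\,d(x,F^{-1}(y))\le|y-F(x)|^q\quad\text{for all $x$ and $y$,}
\end{equation}
while, for every $\varepsilon>0$, the range of $F-\varepsilon L$ is not a neighbourhood of $0$ and misses a ball of radius $c\,\varepsilon^{1/(1-q)}$. For $q=1/2$, there is a quadratic mapping $F:\R^7\to\R^5$ with the same properties.
\end{corollary}

\begin{proof}
Take the mappings from Propositions~\ref{P4} and \ref{P3}. By homogeneity, \eqref{open} extends to all $x$ and all $r>0$, which gives \eqref{mr}. The assertions about the range follow from \eqref{range}, since $Y$ is closed and omits points arbitrarily near $0$.
\end{proof}

\begin{remark}
The regularity of the mapping \eqref{Q} does not depend on an exact choice of coefficients. By Lemmas~\ref{L4} and \ref{L3}(ii), every quadratic mapping sufficiently close to it also satisfies \eqref{mr} with $q=1/2$ and some $\gamma>0$. Thus its metric $[1/2]$-regularity survives all small quadratic perturbations, although an arbitrarily small linear perturbation destroys even its surjectivity.
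\end{remark}

\end{document}
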